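\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{\LARGE \bf Filtering Extreme Opinions in Random Networks:\\ A Short Proof of Sundaram's Consensus Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks in which each node repeatedly averages its opinion with those of its neighbors, after discarding a personal number (its threshold) of the highest and lowest ones. Sundaram showed that an Erd\H os-R\'enyi graph just above the edge probability needed for a fixed minimum degree $r$ asymptotically almost surely guarantees consensus, provided that the thresholds are drawn independently from a distribution with bounded support that gives each $t\ge r$ probability $O((\ln n)^{r-1-t})$. In this paper, we give a short, self-contained proof of that theorem. It rests on one observation: a node with few neighbors outside a set either has few neighbors altogether or has a neighbor inside the set. This handles all set sizes at once, with no optimization over the size. We also recover Sundaram's extensions to a fixed number of equally sized communities and to unequal edge probabilities that satisfy the same lower bound.
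\end{abstract}

\section{Introduction}

A basic question about a population of interacting individuals is whether local exchanges of opinion lead to global agreement. In the model of \citet{DeGroot}, everyone repeatedly averages the opinions they hear, and a connected network is enough. The situation changes when individuals refuse to listen to their most extreme neighbors, since a group can then shut out the rest of the population despite having many links to it. Such filtering rules were studied as a defense against faulty or malicious nodes \citep{LZKS,VTL}, and \citet{LZKS} analyzed them through a graph property called {\it robustness}.

Robustness has since been examined in several random graph models. \citet{ZFS} proved that, for fixed $r$, an Erd\H os-R\'enyi graph becomes $r$-robust at edge probability $(\ln n+(r-1)\ln\ln n)/n$, which is also where it becomes $r$-connected \citep{ER}. There are analogous results for interdependent networks \citep{SPS} and for random intersection graphs \citep{ZYG}. \citet{Sundaram} allowed each node its own randomly chosen filtering threshold. His main result (Theorem~\ref{thm:ER} below) says that the same edge probability still suffices for consensus, as long as the thresholds are bounded and those of size $r$ or more are suitably rare.

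The proofs in \citep{ZFS,SPS,Sundaram} follow a common plan. They take a union bound over sets of $m$ nodes, estimate a binomial tail by its largest term, and substitute the edge probability $p$ into the resulting $m$-th power. This leaves a function of the form $e^{pm}/m$, which is maximized over $m$ by calculus and then estimated at both ends of its range. \citet{Sundaram} imports this maximization from \citep{ZFS}. We know of no simpler proof of his theorem in the literature.

In this paper, we keep the union bound but replace the analysis of its terms by a combinatorial observation. If a node in a set of size $m\le n/2$ can discard all of its neighbors outside the set, then either its degree is at most its threshold, or it has a neighbor inside the set. Each of these at most $m$ possibilities contributes probability $o(1/n)$. The resulting bound $o(m/n)$ per node is just what is needed to cancel the bound $(en/m)^m$ on the number of sets. All that remains is to estimate two numbers that do not depend on $m$, and one standard exponential moment bound \citep{Chernoff} takes care of both. The observation is a one-edge relative of the spanning tree count in the classical proof of the connectivity threshold (see \citealp[Section~4.1]{FK}), which also profits from the edges inside a set.

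The new argument is in Section~\ref{sec:ER}. Section~\ref{sec:graph} supplies the deterministic step from robustness to consensus, using the method of \citet{LZKS}, and Sections~\ref{sec:comm} and~\ref{sec:het} derive the two extensions given in \citep{Sundaram}. All four theorems are Sundaram's and are numbered as in his paper. None of our proofs relies on a cited result.

\subsection*{Notation and Terminology}

A network $\cG$ has node set $\cV=\{v_1,\ldots,v_n\}$. We write $\cN_i\subseteq\cV\setminus\{v_i\}$ for the set of {\it neighbors} of $v_i$ (the nodes that it hears from) and $d_i=|\cN_i|$ for its {\it degree}. An event holds {\it asymptotically almost surely} (a.a.s.) if its probability tends to $1$ as $n\to\infty$. Constants implied by $O(\cdot)$ do not depend on $n$. We use the elementary bounds $1+x\le e^x$ and $\binom nm\le(en/m)^m$.

\section{Opinion Dynamics with Local Filtering}

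Each node $v_i$ has a fixed nonnegative integer {\it threshold} $t_i$, and holds an opinion $x_i[k]\in\mathbb{R}$ at time $k=0,1,2,\ldots$. At time $k$, it does the following.
\begin{enumerate}
\item Among the neighbors whose opinions are strictly above $x_i[k]$, it discards the $t_i$ highest, or all of them if there are fewer than $t_i$. It treats the neighbors strictly below $x_i[k]$ symmetrically. Ties may be resolved in any way. The neighbors that remain form a set $\mathcal{M}_i[k]$.
\item It adopts the opinion
\begin{equation}
x_i[k+1]=w_{ii}[k]x_i[k]+\sum_{v_j\in\mathcal{M}_i[k]}w_{ij}[k]x_j[k],
\label{eq:dyn}
\end{equation}
where the weights sum to $1$ and each is at least a fixed constant $\eta\in(0,1]$.
\end{enumerate}

We say that the network {\it guarantees consensus} if the opinions converge to a common limit for all initial opinions and all admissible weights and tie-breaks. We call $v_i$ {\it stubborn} if $d_i\le t_i$, since such a node never changes its opinion.

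\section{Graph Conditions for Consensus Under Heterogeneous Thresholds}
\label{sec:graph}

Let $\cT=(t_1,\ldots,t_n)$. We use the notions of reachability and robustness from \citep{Sundaram}, phrased in terms of individual nodes.

\begin{definition}
A node $v_i\in\cS$ is {\bf confined} to the set $\cS\subseteq\cV$ if $|\cN_i\setminus\cS|\le t_i$. The set $\cS$ is {\bf $(\cT+1)$-reachable} if at least one of its nodes is not confined to it.
\end{definition}

\begin{definition}
A network is {\bf $(\cT+1)$-robust} if, of any two disjoint nonempty sets of nodes, at least one is $(\cT+1)$-reachable.
\end{definition}

We abbreviate these terms to {\it reachable} and {\it robust}. Adding edges preserves both properties. Moreover, a network is robust whenever every nonempty set containing at most half of the nodes is reachable, because the smaller of two disjoint nonempty sets is such a set.

\begin{theorem}
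\label{thm:det}
A network with thresholds $\cT$ guarantees consensus under \eqref{eq:dyn} if and only if it is $(\cT+1)$-robust.
\end{theorem}

\begin{proof}
Necessity is shown as in \citep{Sundaram}. Given two disjoint nonempty sets that are not reachable, start one at opinion $0$, the other at $1$, and all other nodes at $\frac12$. At every step, each node of the two sets discards all opinions different from its own, so neither set moves.

For sufficiency, we use the shrinking sets of \citep{LZKS}. The largest opinion never increases and the smallest never decreases. It is therefore enough to show that any $n$ consecutive steps multiply the gap between them by at most $1-\eta^n/2$. After shifting time and rescaling, we may assume that the extreme opinions at time $0$ are $0$ and $1$. Put $a_k=\eta^k/2$ and consider the disjoint sets
\[
\cL_k=\{v_i: x_i[k]<a_k\},\qquad \cH_k=\{v_i: x_i[k]>1-a_k\}.
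\]
All opinions are nonnegative, so a node whose average at time $k$ includes an opinion of at least $a_k$ lies outside $\cL_{k+1}$. This applies to every node outside $\cL_k$, since it uses its own opinion. It also applies to any $v_i\in\cL_k$ that is not confined to $\cL_k$, since $v_i$ hears more than $t_i$ such opinions, all above its own, and discards at most $t_i$ of them. Thus $\cL_{k+1}\subseteq\cL_k$, with strict inclusion if $\cL_k$ is reachable. The same holds for $\cH_k$ by symmetry. By robustness, $|\cL_k|+|\cH_k|$ drops at every step at which both sets are nonempty. Hence $\cL_n$ or $\cH_n$ is empty, and the gap at time $n$ is at most $1-a_n$.
\end{proof}

\section{Consensus in Erd\H os-R\'enyi Random Graphs}
\label{sec:ER}

We now let both the network and the thresholds be random.

\begin{definition}
The {\bf Erd\H os-R\'enyi graph} $\cG_{n,p}$ is the undirected graph on $n$ nodes in which each pair is joined with probability $p$, independently of the other pairs.
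\end{definition}

From here on, the thresholds are drawn from a distribution $q$, which may depend on $n$, independently of each other and of the randomly placed edges.

\begin{theorem}
\label{thm:ER}
Fix integers $r\ge1$ and $\bar r\ge0$. Let
\begin{equation}
p=\frac{\ln n+(r-1)\ln\ln n+c(n)}{n},
\label{eq:p}
\end{equation}
where $c(n)\to\infty$ and $c(n)=o(\ln\ln n)$. Let $q$ be supported in $\{0,\ldots,\bar r\}$, with
\begin{equation}
q(t)=O\big((\ln n)^{r-1-t}\big)\qquad\text{for } t\ge r.
\label{eq:q}
\end{equation}
Then a.a.s.\ $\cG_{n,p}$ is $(\cT+1)$-robust, and hence guarantees consensus under \eqref{eq:dyn}.
\end{theorem}

\begin{proof}
Let $F(\ell)$ be the probability that a node $v_i$ has at most $t_i$ neighbors among $\ell$ specified other nodes. The function $F$ is nonincreasing. Set
\[
\sigma=F(n-1),\qquad \tau=F(\lceil n/2\rceil),\qquad \varepsilon=n\sigma+np\tau,
\]
so that $\sigma$ is the probability that a given node is stubborn.

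Fix a set $\cS$ of size $m$, where $1\le m\le n/2$, and a node $v\in\cS$. This node is confined to $\cS$ with probability $F(n-m)\le\tau$, and the event is independent of the edges inside $\cS$. {\it A confined node is either stubborn or has a neighbor in $\cS$.} Therefore
\begin{equation}
\begin{split}
\Prob(v\text{ is confined})
&\le\sigma+\sum_{u\in\cS\setminus\{v\}}\Prob(v\text{ is confined and adjacent to }u)\\
&\le\sigma+(m-1)p\tau\ \le\ \frac{\varepsilon m}{n}.
\end{split}
\label{eq:key}
\end{equation}
The nodes of $\cS$ are confined independently of one another, because the event for each node involves only its own threshold and its own edges to $\cV\setminus\cS$. A union bound over $\cS$ gives
\begin{equation}
\Prob(\cG_{n,p}\text{ is not robust})
\le\sum_{1\le m\le n/2}\binom nm\Big(\frac{\varepsilon m}{n}\Big)^m
\le\sum_{m\ge1}(e\varepsilon)^m.
\label{eq:union}
\end{equation}

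It remains to check that $\varepsilon\to0$. Take $n$ large enough that $1\le\ln n\le np\le2\ln n$. We have $F(\ell)=\Prob(X\le T)$ for independent $X\sim\mathrm{Bin}(\ell,p)$ and $T\sim q$. By Markov's inequality, uniformly in $\ell\le n$,
\begin{equation}
F(\ell)\le\mathbb{E}\big[(np)^{T-X}\big]
=\Big(1-p+\frac1n\Big)^{\ell}\,\sum_{t=0}^{\bar r}q(t)(np)^t
=O\big(e^{-p\ell}(\ln n)^{r-1}\big).
\label{eq:tail}
\end{equation}
Indeed, the first factor is at most $e^{1-p\ell}$, and each term of the sum is $O((\ln n)^{r-1})$, by $q(t)\le1$ for $t<r$ and by \eqref{eq:q} for $t\ge r$. Substituting \eqref{eq:p} yields
\[
n\sigma=O\big(e^{-c(n)}\big),\qquad np\tau=O\big((\ln n)^r/\sqrt n\big).
\]
Thus $\varepsilon\to0$, and so the right side of \eqref{eq:union} tends to $0$. Consensus follows from Theorem~\ref{thm:det}.
\end{proof}

Inequalities \eqref{eq:key} and \eqref{eq:union} hold for every $n\ge2$, every $p$ and every threshold distribution. The hypotheses of the theorem enter only in the last paragraph, which also explains their form: they are tuned to make $n\sigma$, the expected number of stubborn nodes, tend to zero. The term $np\tau$ has plenty of room to spare.

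That room also gives the further conclusion noted in \citep{Sundaram}. Under the hypotheses of Theorem~\ref{thm:ER}, suppose that $\alpha=\alpha(n)\in(0,1)$ satisfies $\ln\ln n=o((1-\alpha)\ln n)$. Then a.a.s.\ every nonempty set of at most $\alpha n$ nodes is reachable. To see this, run the proof for $m\le\alpha n$ with $\tau=F(\lceil(1-\alpha)n\rceil)$, for which \eqref{eq:tail} gives $np\tau=O((\ln n)^r n^{-(1-\alpha)})=o(1)$.

\section{Consensus in Random Graphs with Arbitrary Communities}
\label{sec:comm}

The same observation applies when only the edges between communities are random.

\begin{definition}
A {\bf random interdependent network} has $K$ disjoint communities $\cV_1,\ldots,\cV_K$ of $n$ nodes each. The edges within the communities are arbitrary. Each possible edge between different communities is present independently with probability $p$.
\end{definition}

The proof below is valid whether these edges are taken to be undirected or directed.

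\begin{theorem}
\label{thm:comm}
Fix $K\ge2$, and let $r$, $\bar r$, $c(n)$ and $q$ be as in Theorem~\ref{thm:ER}. If
\[
p=\frac{\ln n+(r-1)\ln\ln n+c(n)}{(K-1)n},
\]
then a.a.s.\ the random interdependent network guarantees consensus under \eqref{eq:dyn}.
\end{theorem}

\begin{proof}
It suffices to prove robustness after deleting all edges within communities. Each node then has $N=(K-1)n$ potential neighbors. Let $F(\ell)=\Prob(X\le T)$ as before, now with the present value of $p$, and put
\[
\sigma=F(N),\qquad \tau=F(\lceil N/2\rceil),\qquad \varepsilon=N\sigma+Np\tau.
\]
Applying Markov's inequality to $(Np)^{T-X}$ gives the final bound of \eqref{eq:tail} for all $\ell\le N$. Hence $\varepsilon\to0$ and $\tau\to0$. Consider a set $\cS$ of size $m$, where $1\le m\le Kn/2$.

If $m\le N/2$, every node of $\cS$ has at least $N/2$ potential neighbors outside $\cS$. As in \eqref{eq:key}, it is confined with probability at most $\sigma+(m-1)p\tau\le\varepsilon m/N$. Since $Kn\le2N$, the probability that some such set is not reachable is at most
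\[
\sum_{1\le m\le N/2}\binom{2N}{m}\Big(\frac{\varepsilon m}{N}\Big)^m\le\sum_{m\ge1}(2e\varepsilon)^m=o(1).
\]

If $m>N/2$, choose a community $\cV_j$ that contains at least $m/K\ge n/4$ nodes of $\cS$. Then $|\cS\setminus\cV_j|\le(K-1)m/K\le N/2$. The nodes of $\cS\cap\cV_j$ are therefore confined with probability at most $\tau$ each, independently. The probability that some such set is not reachable is at most $2^{Kn}\tau^{n/4}=(2^K\tau^{1/4})^n=o(1)$.
\end{proof}

The second case matters when $K=2$. A set containing half of the nodes can then include almost all potential neighbors of some of its members, so replacing $n$ by $N$ in the Erd\H os-R\'enyi argument would not be enough by itself.

\section{Consensus in Random Graphs with Heterogeneous Edge Probabilities}
\label{sec:het}

Unequal edge probabilities are handled by monotonicity, as in \citep{Sundaram}.

\begin{theorem}
\label{thm:het}
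Let $p$ and $q$ be as in Theorem~\ref{thm:ER}. Form an undirected graph on $n$ nodes by joining each pair $\{v_i,v_j\}$ independently with probability $p_{ij}\ge p$. Then a.a.s.\ the network guarantees consensus under \eqref{eq:dyn}.
\end{theorem}

\begin{proof}
Keep each edge $\{v_i,v_j\}$ of the graph independently with probability $p/p_{ij}$. The resulting subgraph is distributed as $\cG_{n,p}$, so it is a.a.s.\ robust by Theorem~\ref{thm:ER}. Restoring the deleted edges preserves robustness, and Theorem~\ref{thm:det} applies.
\end{proof}

\section{Summary and Future Work}

We reproved Sundaram's consensus theorems under their original hypotheses. For Erd\H os-R\'enyi graphs, the dependence on the size of a set is captured by the single inequality \eqref{eq:key}. It reduces robustness to two estimates about one node: its chance of being stubborn, and its chance of having too few neighbors in a fixed half of the network.

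The argument uses the independence of the edges inside a set from those that leave it, as well as independence among the latter. It would be interesting to find equally short proofs for models with dependent edges, such as random intersection graphs, and for thresholds that are correlated with the degrees.

{\footnotesize
\begin{thebibliography}{10}

\bibitem[Chernoff(1952)]{Chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
{\it Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[DeGroot(1974)]{DeGroot}
M.~H. DeGroot.
Reaching a consensus.
{\it Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem[Erd\H{o}s and R\'enyi(1961)]{ER}
P.~Erd\H{o}s and A.~R\'enyi.
On the strength of connectedness of a random graph.
{\it Acta Mathematica Academiae Scientiarum Hungaricae}, 12:261--267, 1961.

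\bibitem[Frieze and Karo\'nski(2016)]{FK}
A.~Frieze and M.~Karo\'nski.
{\it Introduction to Random Graphs}.
Cambridge University Press, 2016.

\bibitem[LeBlanc et~al.(2013)]{LZKS}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram.
Resilient asymptotic consensus in robust networks.
{\it IEEE Journal on Selected Areas in Communications}, 31(4):766--781, 2013.

\bibitem[Shahrivar et~al.(2015)]{SPS}
E.~M. Shahrivar, M.~Pirani, and S.~Sundaram.
Robustness and algebraic connectivity of random interdependent networks.
arXiv:1508.03650, 2015.

\bibitem[Sundaram(2016)]{Sundaram}
S.~Sundaram.
Ignoring extreme opinions in complex networks: The impact of heterogeneous thresholds.
arXiv:1609.08768, 2016.

\bibitem[Vaidya et~al.(2012)]{VTL}
N.~H. Vaidya, L.~Tseng, and G.~Liang.
Iterative approximate Byzantine consensus in arbitrary directed graphs.
In {\it ACM Symposium on Principles of Distributed Computing}, 2012.

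\bibitem[Zhang et~al.(2015)]{ZFS}
H.~Zhang, E.~Fata, and S.~Sundaram.
A notion of robustness in complex networks.
{\it IEEE Transactions on Control of Network Systems}, 2(3):310--320, 2015.
Earlier version: arXiv:1203.6119.

\bibitem[Zhao et~al.(2019)]{ZYG}
J.~Zhao, O.~Ya\u{g}an, and V.~Gligor.
On connectivity and robustness in random intersection graphs.
arXiv:1911.01822, 2019.

\end{thebibliography}
}

\end{document}
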